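\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\Delta}
\newcommand{\caus}{\mathfrak{C}}
\newcommand{\vphi}{\varphi}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\nm}[1]{[\![#1]\!]}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\mrk}{mrk}
\DeclareMathOperator{\dist}{dist}

\title{Causal States and the Dimension of Non-Commutative Processes:\\ the Qubit Exception}
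\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The process dimension of a classical stationary process equals the dimension $r$ of the span of its causal
states, and is therefore at most their number $N$. We determine how much of this survives for translation
invariant states with a finite-dimensional output algebra $\A$. Causal states are taken with respect to a generic
von Neumann measurement of the past, with an independently chosen basis at each site. If $\A$ has no direct
summand $M_2(\C)$, the process dimension is at most $N^2$ and at most $r^{\gamma}$, with an explicit
$\gamma=\gamma(\A)\le3$. Both exponents are optimal for every non-commutative algebra of this kind. If $\A$ has a
summand $M_2(\C)$, we construct ergodic states whose dimension is exponential in $N$ and $r$. For arbitrary $\A$,
we prove the bounds $(3^r-1)/2$ and $36\cdot3^{N/2}$. When $\A$ is allowed to vary, the first is attained exactly
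and the second up to a constant factor. The same dichotomy between polynomial and exponential growth holds for
the comparison with the classical processes obtained from periodic measurements.
\end{abstract}

\section{Introduction}

The memory of a stationary process can be described by its causal states \cite{CY}, which are the conditional
distributions of the future given the past. It can also be described by an observable operator model (OOM)
\cite{Heller,Jaeger}, whose minimal dimension is the process dimension. L\"ohr, Szko{\l}a and Ay
\cite[Section~3]{LSA} proved that the causal states and the canonical OOM span the same weak* closed space. Hence
the process dimension equals the dimension $r$ of the span of the causal states, and its logarithm is bounded by
the topological statistical complexity $\log N$, where $N$ is the number of causal states. Building on finitely
correlated states \cite{FNW}, they extended process dimension, its lower semi-continuity and its ergodic
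decomposition to non-commutative processes. The link to causal states was left classical, because it needs
conditional probabilities.

In this paper we ask how far that link extends. Conditional probabilities exist once a maximal commutative
subalgebra, i.e.\ a von Neumann measurement, is chosen at every site of the past. Using the same measurement
everywhere gives no bound on process dimension at all (Example~\ref{ex:const}). We therefore choose the bases
independently from the Haar measure. Almost all choices give the same values of $r$ and $N$, and no choice gives a
larger $r$. What these numbers say about the process dimension of a translation invariant state $\vphi$ depends on
whether the finite-dimensional output algebra $\A$ has a qubit $M_2=M_2(\C)$ as a direct summand:
\[
\begin{array}{l|l|l}
 & \text{span of causal states} & \text{number of causal states}\\ \hline
\text{$\A$ without summand $M_2$}\rule{0pt}{2.6ex} & \dim(\vphi)\le r^{\gamma(\A)} & \dim(\vphi)\le N^2\\
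\text{arbitrary $\A$} & \dim(\vphi)\le (3^r-1)/2 & \dim(\vphi)\le 36\cdot 3^{N/2}
\end{array}
\]
Here $\gamma(M_q)=\log(q^2-1)/\log(q-1)$ for $q\ge3$, which equals $3$ for qutrits and tends to $2$ as
$q\to\infty$. We give ergodic examples for all four entries. The first row is sharp up to constant factors for
each non-commutative algebra to which it applies. The second row is sharp on the family $M_2\oplus\C^m$, exactly
for $r$ and up to a constant factor for $N$. Moreover, an exponential gap occurs for each fixed algebra with a
summand $M_2$. Thus the inequality between $\log\dim(\vphi)$ and topological statistical complexity extends, up
to a constant factor, precisely to the algebras without such a summand. We obtain the same dichotomy when the
future is measured as well.

Causal states and entropies of measured quantum chains have been studied in \cite{Suen,VLC,GC}. In particular,
Gier and Crutchfield \cite{GC} bound information quantities of a measured process by those of its separable
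source. Here we bound the dimension of the source by data of the measured process. Closest to our question is the
work of Berk, Thompson and Gu \cite{BTG}, who identify the number of linearly independent futures, over
\emph{all} possible histories, with an operator Schmidt rank. Elliott's causal models \cite{Elliott} also take all
sharp measurements into account. We admit only the histories of a single product measurement. On $n$ sites of type
$M_q$, these span $q^n$ of the $q^{2n}$ available dimensions, and the difficulty is to find bounds independent
of $n$. Qubits are also the exception in Gleason's theorem \cite{Gleason} and in Wallach's unentangled version
of it \cite{Wallach}. We use neither result, but the geometric reason is related: only in $M_2$ does one
projection determine the whole measurement.

Section~2 introduces the causal states of a non-commutative process and the numbers $r$ and $N$. Section~3
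contains the examples. In Section~4 we prove the four upper bounds (Theorems~\ref{thm:span} and~\ref{thm:count}).
In Section~5 we compare a non-commutative process with its classical restrictions and summarise the dichotomy.

\section{Measured Pasts and Causal States}

Let $\A=\bigoplus_j M_{q_j}$ be a finite-dimensional C*-algebra, and let $z_j$ be the unit of its $j$-th summand.
Throughout, $\vphi$ is a translation invariant state on $\A_\N=\A^{\otimes\N}$, extended to $\A_\Z$ when
convenient. Spans are complex, closures in $\A_\N^*$ are weak* closures, and all infinite cardinalities are
written $\infty$. For a positive functional $\rho\ne0$, we put $\nm{\rho}=\rho/\rho(\unit)$.

For $a\in\A$ and $\rho\in\A_\N^*$, let $\tau_a\rho=\rho(a\otimes\cdot\,)$. We number the sites of the past by
their \emph{age}, so that site $1$ is the most recent. Accordingly, we set
$\tau_{b_1\otimes\cdots\otimes b_n}=\tau_{b_1}\circ\cdots\circ\tau_{b_n}$ and extend this linearly. The spaces
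\[ V_n=\{\tau_b\vphi : b\in\A^{\otimes n}\} \]
increase with $n$, because $\tau_\unit\vphi=\vphi$. Their union $V_\vphi$ is the space of the canonical
non-commutative OOM of \cite{LSA}, and the \emph{process dimension} is $\dim(\vphi)=\dim V_\vphi$. Since
$V_{n+1}$ is spanned by the $\tau_aV_n$, the equality $V_{n+1}=V_n$ implies $V_n=V_\vphi$.

Let $E_d$, $d\in\D=\{(j,i):1\le i\le q_j\}$, be the diagonal matrix units of $\A$, and let $G$ be the unitary
group of $\A$. Each $g\in G$ gives a \emph{frame} $e_d(g)=gE_dg^*$, $d\in\D$. Its span $\B(g)$ is a maximal
commutative subalgebra, and all such subalgebras arise in this way. A \emph{measurement} is a sequence
$u\in G^\N$. We write $\theta u=(u_2,u_3,\dots)$ and, for $w\in\D^n$,
\[
e_w(u)=e_{w_1}(u_1)\otimes\cdots\otimes e_{w_n}(u_n),\qquad \tau^u_w=\tau_{e_w(u)},\qquad
U_n(u)=\lin\{\tau^u_w\vphi:w\in\D^n\}.
\]
The same notation is used for $u\in G^n$, and $\B(u)=\bigotimes_t\B(u_t)$. ``Almost every'' refers to Haar
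measure. As $G^n$ is connected, a non-zero real-analytic function on it vanishes only on a null set. In
particular, the rank of finitely many vectors that depend polynomially on $g$ and $g^*$ is maximal on an open set
of full measure.

The outcomes of $u$ have the distribution $P^u$ on $\D^\N$ given on cylinders by
$P^u[w]=(\tau^u_w\vphi)(\unit)$. By martingale convergence and separability of $\A_\N$, the states
$s_n(u,x)=\nm{\tau^u_{x_1\cdots x_n}\vphi}$ converge $P^u$-a.s.\ to a state $s(u,x)$. We set $s=\vphi$ where the
limit is undefined, so that $s$ is jointly Borel.

\begin{definition}
The set $\caus^u$ of \emph{causal states} of $\vphi$ under the measurement $u$ is the support of the distribution
of $s(u,\cdot)$ under $P^u$.
\end{definition}

The martingale property gives
\begin{equation}\label{eq:bary}
\tau^u_w\vphi=\int_{[w]}s(u,x)\,P^u(dx).
\end{equation}
Let $w\in\D^n$ and $\psi_y=s(\theta^nu,y)$. Applying $\tau^u_w$ to \eqref{eq:bary} for $\theta^nu$, and using the
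weak* continuity of $\tau^u_w$, we obtain for $P^{\theta^nu}$-a.e.\ $y$
\begin{equation}\label{eq:rec}
P^u(w\,dy)=(\tau^u_w\psi_y)(\unit)\,P^{\theta^nu}(dy),\qquad
s(u,wy)=\nm{\tau^u_w\psi_y}\quad\text{if }\tau^u_w\psi_y\ne0 .
\end{equation}
Consequently,
\begin{equation}\label{eq:supp}
\caus^u=\overline{\bigl\{\nm{\tau^u_w\psi}: w\in\D^n,\ \psi\in\caus^{\theta^nu},\ \tau^u_w\psi\ne0\bigr\}}.
\end{equation}

For $v\in G^\N$, let $F_n(v)$ be the set of functions $g\mapsto\nm{\tau^g_w\psi}$ on $G^n$, where $w\in\D^n$,
$\psi\in\caus^v$, and $\tau^g_w\psi$ does not vanish for all $g$. Each of them is defined almost everywhere.
Clearing denominators shows that two of them either differ almost everywhere or agree wherever both are defined.
In the latter case we identify them.

\begin{proposition}\label{prop:const}
For every $u$, we have $\overline{\lin\caus^u}=\overline{\bigcup_nU_n(u)}$. There are constants
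$r(\vphi),N(\vphi)\in\N\cup\{\infty\}$ such that for almost every $u$
\[ \dim\lin\caus^u=r(\vphi)\qquad\text{and}\qquad|\caus^u|=N(\vphi). \]
Moreover, $r(\vphi)=\sup_{n,u}\dim U_n(u)$.
\end{proposition}
\begin{proof}
The first statement is proved as in \cite{LSA}. Equation \eqref{eq:bary} gives ``$\supseteq$''. Conversely, the
closed space on the right contains $s(u,x)$ almost surely, hence contains $\caus^u$. Each $\dim U_n(u)$ is maximal
for almost every $u$, which proves the statements about $r$.

By \eqref{eq:supp}, for fixed $n$ and $v$ we have $|\caus^{(g,v)}|=|F_n(v)|$ for almost every $g\in G^n$. So for
each $n$, the Borel function $|\caus^u|$ agrees almost surely with a function of $\theta^nu$. It is almost surely
constant by Kolmogorov's zero-one law.
\end{proof}

\begin{remark}
\begin{enumerate}
\item We always have $r(\vphi)\le N(\vphi)$ and $r(\vphi)\le\dim(\vphi)$. For commutative $\A$, there is only one
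frame, and we recover the classical identity $r(\vphi)=\dim(\vphi)$.
\item Two distinct states on $\A_\N$ have distinct restrictions to $\B(v)$ for almost every $v\in G^\N$. Thus
$N(\vphi)$ is also the number of causal states, at time zero, of the classical process obtained by measuring both
past and future generically.
\end{enumerate}
\end{remark}

\section{Large Dimension with Few Causal States}

We use two ways of turning a finite block into a process. Let $\omega$ be the tracial state on $\A$ with
$\omega(E_d)=1/|\D|$, and let $\A_0=\ker\omega$. We identify $K\in\A^{\otimes k}$ with the functional
$\omega^{\otimes k}(K\,\cdot\,)$. Tensor factors within a block are written in chronological order.

Let $L\ge2$ and $H\in\A_0^{\otimes L}$. For $1\le k<L$, let $R_k\subseteq\A_0^{\otimes(L-k)}$ be the space
obtained by evaluating the first $k$ factors of $H$ on $\A^{\otimes k}$. Let $R_k(u)$ be the subspace obtained by
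evaluating them on $\B(u_k)\otimes\cdots\otimes\B(u_1)$.

\begin{lemma}\label{lem:H}
If $H$ is self-adjoint and $\|H\|\le2^{-L}$, there is an ergodic state $\vphi_H$ with
$\vphi_H=\omega\otimes\vphi_H+H\otimes\vphi_H$. It satisfies
\[ \dim(\vphi_H)=1+\sum_{k=1}^{L-1}\dim R_k,\qquad r(\vphi_H)\le1+\sum_{k=1}^{L-1}\max_u\dim R_k(u). \]
\end{lemma}
\begin{proof}
For each family of disjoint intervals of length $L$ in $\{1,\dots,n\}$, place a copy of $H$ on every interval and
$\unit$ elsewhere. Let $D_n$ be the sum of these operators, including the empty family. Then
\[ D_n=\unit\otimes D_{n-1}+H\otimes D_{n-L}, \]
where the last term is absent for $n<L$. Positivity follows from the induction used for the Lov\'asz local lemma
(cf.\ \cite{Shearer}). Namely, if $D_k\ge\frac12\unit\otimes D_{k-1}\ge0$ for all $k<n$, then
\[ H\otimes D_{n-L}\ \ge\ -2^{-L}\,\unit^{\otimes L}\otimes D_{n-L}\ \ge\ -\tfrac12\unit\otimes D_{n-1}, \]
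so the same holds for $k=n$. Applying $\omega$ at site $i$ removes the families covering $i$ and leaves
$D_{i-1}\otimes D_{n-i}$. Hence the $D_n$ are the densities of a translation invariant state $\vphi=\vphi_H$ in
which two half-lines separated by one site are independent. In particular, $\vphi$ is ergodic.

Let $K_a$ denote $K$ with its first factor evaluated at $a$. The recursion yields
\begin{equation}\label{eq:H}
\tau_a\vphi=\omega(a)\vphi+H_a\otimes\vphi,\qquad\tau_a(K\otimes\vphi)=K_a\otimes\vphi .
\end{equation}
Therefore $V_\vphi=\C\vphi+\sum_kR_k\otimes\vphi$, and $U_n(u)\subseteq\C\vphi+\sum_kR_k(u)\otimes\vphi$. The
sum is direct, because for $0\ne K\in\A_0^{\otimes l}$ the functional $K\otimes\vphi$ vanishes on the first $l-1$
sites, but not on the first $l$ sites.
\end{proof}

Now let $\sigma$ be a state on $\A^{\otimes L}$. For $0\le k<L$, let $\rk_k\sigma$ be its rank as a bilinear form
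on $\A^{\otimes k}\times\A^{\otimes(L-k)}$. Let $\nu_k$ be the largest number of distinct conditional states on
the last $L-k$ sites that a choice of frames on the first $k$ sites produces.

\begin{lemma}\label{lem:per}
The average $\vphi^\sigma$ of the $L$ translates of $\sigma^{\otimes\Z}$ is ergodic, and
\[ \dim(\vphi^\sigma)\ge\max_k\rk_k\sigma,\qquad N(\vphi^\sigma)\le\nu_0+\dots+\nu_{L-1}. \]
\end{lemma}
\begin{proof}
The product state is ergodic for the $L$-th power of the shift, so the average over its orbit is ergodic. Let
$\vphi_k$ be the translate in which $k$ sites of the current block belong to the past. Let $Q_k$ be the joint law
of a Haar distributed $u$ and its outcomes $x$ under $\vphi_k$. Each $Q_k$ is invariant under the $L$-th power of
the shift and finitely dependent, hence ergodic. So any two of them are equal or mutually singular. Further, $Q_k$
determines $\vphi_k$, because $\vphi_k$ is periodic and the $e_w(g)$ span $\A^{\otimes n}$.

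It follows that $s(u,x)$ agrees $Q_k$-a.s.\ with the conditional state of $\vphi_k$. The latter is a conditional
state of $\sigma$, followed by $\sigma^{\otimes\N}$. For almost every $u$, the set $\caus^u$ therefore consists
of these states, for $k=0,\dots,L-1$. This bounds $N$. By Proposition~\ref{prop:const}, the states lie in
$\overline{V_{\vphi^\sigma}}$. For fixed $k$, and $u$ ranging over a set of full measure, they span a space of
dimension $\rk_k\sigma$.
\end{proof}

For a summand $M_q$ of $\A$ with $q\ge2$, let $\lambda_1,\dots,\lambda_{q^2-1}$ be a self-adjoint basis of its
traceless part. For $\alpha\in\{1,\dots,q^2-1\}^n$, write
$\lambda_\alpha=\lambda_{\alpha_1}\otimes\cdots\otimes\lambda_{\alpha_n}$. Below, $n\ge1$ is arbitrary, and
$\varepsilon>0$ is small enough for Lemma~\ref{lem:H}. Put
\[ \gamma_1=1,\qquad\gamma_q=\frac{\log(q^2-1)}{\log(q-1)}\in(2,3]\quad(q\ge3). \]
If $\A$ has no summand $M_2$, we define $\gamma(\A)=\max_j\gamma_{q_j}$.

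\begin{example}[Traceless pairs]\label{ex:pairs}
Let $L=2n$ and $H=\varepsilon\sum_\alpha\lambda_\alpha\otimes\lambda_\alpha$. This is a tensor product over the
pairs of sites $(i,n+i)$, and $\dim R_n=(q^2-1)^n$. A frame induces only $q-1$ linearly independent functionals on
the traceless part of $M_q$; compare the correlation rank bound in \cite{ZG}. A pair with both sites measured
contributes a scalar. Hence $\dim R_k(u)\le(q-1)^{\min(k,2n-k)}$. For $q\ge3$, we get
\[ r(\vphi_H)\le3(q-1)^n,\qquad\dim(\vphi_H)\ge(q^2-1)^n\ge\bigl(r(\vphi_H)/3\bigr)^{\gamma_q}. \]
For $q=2$, we get $r(\vphi_H)\le2n$ and $\dim(\vphi_H)\ge3^n$.

Still for $q=2$, let $\sigma$ be the state concentrated on the summand $M_2^{\otimes2n}$, with density $\unit+H$
relative to its normalised trace. The two projections of a qubit frame have opposite traceless parts. So for
$1\le k<L$, the conditional state depends only on the parity of the $k$ outcomes, and $\nu_k\le2$. Thus
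\[ N(\vphi^\sigma)<4n,\qquad\dim(\vphi^\sigma)\ge3^n . \]
\end{example}

\begin{example}[Qubits followed by a classical letter]\label{ex:letter}
Let $\A=M_2\oplus\C^m$ with $m=3^n+1$. Choose linearly independent real vectors $h_\alpha\in\C^m$,
$\alpha\in\{1,2,3\}^n$, with coordinate sum zero. Let $L=n+1$ and
$H=\varepsilon\sum_\alpha\lambda_\alpha\otimes h_\alpha$. Then $\dim R_k=3^k$ and $\dim R_k(u)\le1$, so
\[ r(\vphi_H)\le n+1,\qquad\dim(\vphi_H)=\tfrac12(3^{n+1}-1). \]
Let $\sigma$ have density $\unit+H$ relative to the normalised trace of $M_2^{\otimes n}\otimes\C^m$. Again
$\nu_k\le2$, and
\[ N(\vphi^\sigma)\le2n+1,\qquad\dim(\vphi^\sigma)\ge3^n . \]
\end{example}

\begin{example}[Entangled pairs]\label{ex:ent}
Let $M_q$, $q\ge2$, be a summand of $\A$, and let $L=2n$. Let $\sigma$ be the product of maximally entangled
states of $M_q\otimes M_q$ on the pairs $(i,n+i)$. Then $\nu_k\le q^{\min(k,2n-k)}$, hence
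\[ N(\vphi^\sigma)\le3q^n,\qquad\dim(\vphi^\sigma)\ge q^{2n}\ge N(\vphi^\sigma)^2/9 . \]
\end{example}

The last example shows why the frame has to vary from site to site.

\begin{example}[Constant measurements]\label{ex:const}
Let $\A$ be non-commutative, and let $c\in\A$ be self-adjoint and not central. The functional
$a\otimes b\mapsto i\,\omega(c(ab-ba))$ is given by a non-zero self-adjoint $K\in\A_0\otimes\A_0$. With
$H=\varepsilon K\otimes\lambda_1^{\otimes(L-2)}$, we have $\dim(\vphi_H)\ge L$. For commuting $a$ and $b$, however,
\eqref{eq:H} gives $\tau_a\tau_b\vphi_H=\omega(b)\tau_a\vphi_H$. So for every constant measurement
$u=(g,g,\dots)$, the causal state depends on the last outcome alone, and $|\caus^u|\le|\D|$ regardless of $L$.
\end{example}

\section{Bounds on Process Dimension}

We now prove upper bounds matching the examples. We begin with the span of the causal states.

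\begin{theorem}\label{thm:span}
Let $\vphi$ be translation invariant with $r=r(\vphi)<\infty$.
\begin{enumerate}
\item If $\A$ has no summand $M_2$, then $\dim(\vphi)\le r^{\gamma(\A)}\le r^3$. For each non-commutative $\A$ of
this kind, there are ergodic states of arbitrarily large finite dimension with
$\dim(\vphi)\ge(r/3)^{\gamma(\A)}$.
\item For arbitrary $\A$, we have $\dim(\vphi)\le(3^r-1)/2$. For each $r$, equality holds for an ergodic state
with output algebra $M_2\oplus\C^m$, $m=3^{r-1}+1$.
\end{enumerate}
\end{theorem}

The proof rests on a rank inequality for one site and on its extension to tensor products. All vector spaces in
these two lemmas are finite-dimensional.

\begin{lemma}[one site]\label{lem:one}
Let $Z\colon M_q\otimes W\to V$ be linear. There are integers $a_1\ge\dots\ge a_q\ge0$ such that for almost every
frame $(e_1,\dots,e_q)$ of $M_q$, any $k$ of the spaces $Z(e_i\otimes W)$ span a space of dimension
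$a_1+\dots+a_k$. Moreover,
\begin{equation}\label{eq:one}
\rk Z\le a_1+\dots+a_q+q(q-1)\,a_{q-1},
\end{equation}
where the last term is absent for $q=1$.
\end{lemma}
\begin{proof}
Define $a_1+\dots+a_k$ as the maximum of $\dim\sum_{i\le k}Z(e_i\otimes W)$ over all frames. Call a frame
\emph{regular} if all its reorderings attain all these maxima. The regular frames form an open set of full
measure. A fixed subspace adds no more dimensions to a larger space than to a smaller one, so $a_{k+1}\le a_k$.

Fix a regular frame and $i<j$. Let $p\le e_i+e_j$ be a rank-one projection close to $e_i$. Replacing $e_i,e_j$ by
$p,\,e_i+e_j-p$ gives another regular frame. Hence $Z(p\otimes W)$ adds exactly $a_{q-1}$ dimensions to
$\sum_{l\ne i,j}Z(e_l\otimes W)$, and at most $a_{q-1}$ dimensions to $\sum_lZ(e_l\otimes W)$.

These projections $p$ span the four-dimensional corner $(e_i+e_j)M_q(e_i+e_j)$. So two of them, together with
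$e_i$ and $e_j$, form a basis of it. The corners span $M_q$. Thus $q(q-1)$ such projections complete the frame to
a spanning set of $M_q$, and \eqref{eq:one} follows.
\end{proof}

For a linear map $Z\colon\A^{\otimes n}\otimes W\to V$, we define the \emph{measured rank}
\[ \mrk Z=\max_{g\in G^n}\dim Z\bigl(\B(g)\otimes W\bigr). \]
The maximum is attained for almost every $g$.

\begin{lemma}[many sites]\label{lem:many}
We have $\rk Z\le3^n(\mrk Z)^2$. If $\A$ has no summand $M_2$, then $\rk Z\le(\mrk Z)^{\gamma(\A)}$.
\end{lemma}
\begin{proof}
Let $(c,\beta)=(3,2)$ in the first case and $(c,\beta)=(1,\gamma(\A))$ in the second. In both cases, every summand
$M_q$ satisfies
\begin{equation}\label{eq:adm}
q^2-1\le c\,(q-1)^\beta,\qquad q^2\le c\,q^\beta .
\end{equation}
We first show that, in the situation of Lemma~\ref{lem:one} and for such $q$,
\begin{equation}\label{eq:conc}
\rk Z\le c\,\Bigl(\sum_ka_k^{1/\beta}\Bigr)^\beta .
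\end{equation}
The right-hand side of \eqref{eq:one} is linear in $a$. That of \eqref{eq:conc} is concave and homogeneous, hence
superadditive. Every non-increasing $a\ge0$ is a non-negative combination of the vectors $(1,\dots,1,0,\dots,0)$,
so it suffices to compare the two expressions there. If there are $k$ ones, the first equals $k$ for $k\le q-2$,
it equals $q^2-1$ for $k=q-1$, and it equals $q^2$ for $k=q$. The second equals $ck^\beta$. Thus \eqref{eq:conc}
follows from \eqref{eq:adm}.

We now prove $\rk Z\le c^n(\mrk Z)^\beta$ by induction. For $n=0$, we have $\rk Z=\mrk Z$. For $n\ge1$, put
$W'=\A^{\otimes(n-1)}\otimes W$ and $Y_j=\sum_{l\le j}Z(M_{q_l}\otimes W')$. Apply Lemma~\ref{lem:one} to the
induced maps $M_{q_j}\otimes W'\to Y_j/Y_{j-1}$. Denote the resulting integers by $a_{j,k}$, and fix $g_1\in G$
whose frame is regular for every $j$. The spaces
\[ Y_{j,k}=Y_{j-1}+\sum_{i\le k}Z\bigl(e_{(j,i)}(g_1)\otimes W'\bigr),\qquad0\le k\le q_j, \]
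increase in lexicographic order. The map $Z_{j,k}\colon W'\to Y_{j,k}/Y_{j,k-1}$ induced by
$Z(e_{(j,k)}(g_1)\otimes\cdot\,)$ has rank $a_{j,k}$.

Choose $g_2,\dots,g_n$ attaining the measured ranks of all $Z_{j,k}$, and let $U=Z(\B(g)\otimes W)$. The image of
$U\cap Y_{j,k}$ in $Y_{j,k}/Y_{j,k-1}$ has dimension at least $\mrk Z_{j,k}$. Hence
$\mrk Z\ge\sum_{j,k}\mrk Z_{j,k}$. By \eqref{eq:conc} and the induction hypothesis,
\[
\rk Z=\sum_j\dim(Y_j/Y_{j-1})\le c\Bigl(\sum_{j,k}a_{j,k}^{1/\beta}\Bigr)^\beta
\le c^n\Bigl(\sum_{j,k}\mrk Z_{j,k}\Bigr)^\beta\le c^n(\mrk Z)^\beta.\qedhere
\]
\end{proof}

\begin{remark}
The lemma also applies to finite systems. Suppose that one party of a bipartite state holds any number of sites
$M_q$ with $q\ge3$, and measures them in one generic product basis. If the conditional states of the other party
span $r$ dimensions, the operator Schmidt rank of the state is at most $r^{\gamma_q}$.
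\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
1. The map $b\mapsto\tau_b\vphi$ on $\A^{\otimes n}$ has rank $\dim V_n$ and measured rank at most $r$.
Lemma~\ref{lem:many} gives $\dim V_n\le r^{\gamma(\A)}$ for all $n$. The lower bound is Example~\ref{ex:pairs}.

2. Let $\delta_n$ be the measured rank of the induced surjection $\A^{\otimes n}\to V_n/V_{n-1}$, where
$V_{-1}=0$, and put $t_n=\delta_0+\dots+\delta_{n-1}$. For almost every $u$, we have
$\dim U_n(u)\ge\dim U_{n-1}(u)+\delta_n$. Thus $t_n\le r$ for all $n$. If $V_n\ne V_{n-1}$, all earlier inclusions
are strict as well. Then $\delta_0,\dots,\delta_n\ge1$ and $t_n\ge n$. Since
$\delta^2=\sum_{i<\delta}(2i+1)\le\sum_{i<\delta}3^i$, Lemma~\ref{lem:many} yields
\[ \dim(V_n/V_{n-1})\le3^n\delta_n^2\le\sum_{t_n\le i<t_{n+1}}3^i . \]
Summing over $n$ gives $\dim(\vphi)\le\sum_{i<r}3^i=(3^r-1)/2$. In Example~\ref{ex:letter}, this forces
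$r(\vphi_H)=n+1$, and equality holds. For $r=1$, equality holds for product states.
\end{proof}

Since $r\le N$, Theorem~\ref{thm:span} already bounds the dimension in terms of $N$. Generic measurements,
however, produce distinct causal states that need not be linearly independent. Counting them improves both bounds.

\begin{theorem}\label{thm:count}
Let $\vphi$ be translation invariant with $N=N(\vphi)<\infty$.
\begin{enumerate}
\item If $\A$ has no summand $M_2$, then $\dim(\vphi)\le N^2$. For each non-commutative $\A$ of this kind, there
are ergodic states of arbitrarily large finite dimension with $\dim(\vphi)\ge N^2/9$.
\item For arbitrary $\A$, we have $\dim(\vphi)\le36\cdot3^{N/2}$. With output algebras $M_2\oplus\C^m$ and varying
$m$, there are ergodic states of arbitrarily large finite dimension with $\dim(\vphi)\ge3^{(N-1)/2}$.
\end{enumerate}
\end{theorem}

The first part requires a variant of Lemma~\ref{lem:many} that counts lines.

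\begin{lemma}\label{lem:lines}
Let $Z\colon M_{p_1}\otimes\cdots\otimes M_{p_n}\to V$ be linear, with all $p_t\ne2$. For almost every choice of
frames $(e^t_i)_i$ in the factors, the non-zero vectors $Z(e^1_{i_1}\otimes\cdots\otimes e^n_{i_n})$ determine at
least $\sqrt{\rk Z}$ distinct lines through the origin.
\end{lemma}
\begin{proof}
We use induction, the case $n=0$ being trivial. Let $q=p_1$, and let $W$ be the product of the other factors. Fix
a frame of $M_q$ that is regular in the sense of Lemma~\ref{lem:one}. The maps $Z_i=Z(e_i\otimes\cdot\,)$ have
rank $a_1$. If $q=1$, or if $q\ge3$ and $a_2=0$, then $\rk Z=a_1$ by \eqref{eq:one}. In this case, apply the
induction hypothesis to $Z_1$.

Otherwise $a_2>0$, so $Z_i(W)\not\subseteq Z_k(W)$ for $i\ne k$. Tensor products of rank-one projections span $W$.
Hence, for almost every choice of the remaining frames, $Z_i$ maps every product of frame projections outside
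$Z_k(W)$. The lines obtained from different $Z_i$ are therefore distinct, and there are at least $q\sqrt{a_1}$ of
them in total. Finally, $\rk Z\le q^2a_1$ by \eqref{eq:one}.
\end{proof}

For the second part, we let relabellings of outcomes act on the causal states. Let $\Pi\subseteq G$ be the finite
group of permutation matrices in $\A$. It permutes the letters within each summand, and
$e_d(g\pi)=e_{\pi d}(g)$. Thus $\Pi^n$ acts on $F_n(v)$ by right translation of the argument, which replaces $w$
by $\pi w$. Let $\Pi_t$ be the copy of $\Pi$ acting on the letter of age $t$, and put
$\Pi_{\ge t}=\bigoplus_{i\ge t}\Pi_i$.

\begin{lemma}\label{lem:action}
Let $N=N(\vphi)<\infty$. For almost every $u$, the formula
\[
\pi\cdot\nm{\tau^u_w\psi}=\nm{\tau^u_{\pi w}\psi}\qquad
\bigl(\pi\in\Pi^n,\ w\in\D^n,\ \psi\in\caus^{\theta^nu},\ \tau^u_w\psi\ne0\bigr)
\]
defines an action of $\Pi_{\ge1}$ on $\caus^u$, and each evaluation map $F_n(\theta^nu)\to\caus^u$ is a
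$\Pi^n$-equivariant bijection. The number $o_t$ of $\Pi_{\ge t}$-orbits is almost surely constant, and there is an
$m\ge0$ with $o_1<o_2<\dots<o_{m+1}=N$.
\end{lemma}
\begin{proof}
\emph{The action.} By Fubini's theorem, almost every $u$ has the following properties for all $n$. The set
$\caus^{\theta^nu}$ is finite; for $\psi$ in it, $\tau^u_w\psi=0$ only if $\tau^g_w\psi=0$ for all $g$; and
evaluation at $(u_1,\dots,u_n)$ is a bijection $F_n(\theta^nu)\to\caus^u$. Transporting the action of $\Pi^n$
gives the stated formula. By \eqref{eq:supp}, these actions are compatible for different $n$.

The number of orbits of a finite subgroup of $\Pi_{\ge1}$ is measurable in $u$, since the finite sets $\caus^u$
can be enumerated measurably. For every large $n$, it can be read off from $F_n(\theta^nu)$. By the zero-one law,
it is almost surely constant. Passing to limits, so is $o_t$. Also, the event that $\Pi_t$ acts trivially has
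probability $0$ or $1$.

\emph{Stabilisation.} The partial maps $\psi\mapsto\nm{\tau^u_d\psi}$, $d\in\D$, from $\caus^{\theta u}$ to
$\caus^u$ have invariant domains, and they intertwine $\Pi_t$ with $\Pi_{t+1}$. Their images cover $\caus^u$. If
$\Pi_{\ge t}$ and $\Pi_{\ge t+1}$ have the same orbits on $\caus^{\theta u}$, then $\Pi_{\ge t+1}$ and
$\Pi_{\ge t+2}$ therefore have the same orbits on $\caus^u$. So $o_t$ increases strictly until it becomes
constant. It remains to show that the final value is $N$.

\emph{Old letters act trivially.} Let $Q(du,dx)=du\,P^u(dx)$. Fix $\pi\in\Pi$ and denote its copy in $\Pi_t$ by
$\pi_t$. We claim that for every $\varepsilon>0$ there is a $K$, independent of $t$, such that
\begin{equation}\label{eq:ac}
\int f(u,\pi_tx)\,dQ\le\varepsilon+K\int f(u,x)\,dQ\qquad\text{for all Borel }0\le f\le1 .
\end{equation}
Condition on all pairs $(u_i,x_i)$ with $i\ne t$. By \eqref{eq:rec}, the pair $(u_t,x_t)$ then has density
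$(g,d)\mapsto\rho(e_d(g))$ for some state $\rho$ on $\A$. If $d$ belongs to the $j$-th summand, the density of
$(u_t,\pi x_t)$ at $(g,d)$ is at most $\rho(z_j)$. On the other hand,
\[ \rho(e_d(g))\ge\frac{\rho(z_j)}{q_j}\,\langle\xi,e_d(g)\xi\rangle, \]
where $\xi$ is a unit eigenvector for the largest eigenvalue of $\rho$ on this summand. The last factor is almost
surely positive, and its distribution does not depend on $\xi$. For large $K$, uniformly in $\rho$, we thus have
$\rho(z_j)\le K\rho(e_d(g))$ outside a set of $g$ of measure at most $\varepsilon/|\D|$. This proves
\eqref{eq:ac}.

Let $\dist\le1$ be a metric for the weak* topology on states. By \eqref{eq:rec}, we have
$\pi_t\cdot s(u,x)=s(u,\pi_tx)$ almost surely. For $t>n$, the approximation $s_n$ is unaffected by $\pi_t$. So
\eqref{eq:ac} gives
\[ \int\dist(s,\pi_t\cdot s)\,dQ\le\varepsilon+(K+1)\int\dist(s,s_n)\,dQ, \]
and the left-hand side tends to $0$ as $t\to\infty$. Now $\caus^u$ is finite, and each of its points has positive
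probability. Whenever $\pi_t$ acts non-trivially on it, $\int\dist(s,\pi_t\cdot s)\,dP^u$ is therefore bounded
below by a positive number depending only on $u$. Hence the probability that $\Pi_t$ acts trivially tends to $1$.
By the first step, it equals $1$ for all large $t$, and then $o_t=N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The lower bounds are Examples~\ref{ex:ent} and~\ref{ex:letter}. For the upper bounds, fix a typical $u$ as in
Lemma~\ref{lem:action}, take $n\ge m$, and identify $\caus^u$ with $F_n(\theta^nu)$. An orbit $O$ consists of the
functions given by one $\psi\in\caus^{\theta^nu}$ and all words whose letters lie in prescribed summands
$j_1,\dots,j_n$. Their values span the image $L_O$ of
\[ Z_O\colon M_{q_{j_1}}\otimes\cdots\otimes M_{q_{j_n}}\to\A_\N^*,\qquad b\mapsto\tau_b\psi . \]
By \eqref{eq:bary}, $\vphi$ is a convex combination of the elements of $\caus^{\theta^nu}$. Therefore
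\[ \dim V_n\le\sum_O\dim L_O,\qquad\sum_O|O|=N. \]

1. Positive functionals on distinct lines have distinct normalisations. So Lemma~\ref{lem:lines} gives
$\dim L_O\le|O|^2$, and $\dim V_n\le N^2$ for all $n\ge m$.

2. The subgroup $\Pi_{\ge t}$ is normal in $\Pi_{\ge1}$. Its orbits inside $O$ thus have a common size, which is a
multiple of the corresponding size for $t+1$. Say that $O$ \emph{splits at} $t$ if these two sizes differ. Then
$O$ splits at no more than $\lfloor\log_2|O|\rfloor$ ages. By Lemma~\ref{lem:action}, the ages at which some orbit
splits are exactly $1,\dots,m$.

Let $a=a(O)$ be the largest age at which $O$ splits, with $a=0$ for a singleton. Then $\Pi_{\ge a+1}$ acts
trivially on $O$. Summing over the letters of age greater than $a$ shows that the functions in $O$ are
\[
g\mapsto\nm{\tau^g_{w_1\cdots w_a}\psi'},\qquad\text{where }
\psi'=\tau_{z_{j_{a+1}}\otimes\cdots\otimes z_{j_n}}\psi .
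\]
So $L_O$ is the image of the map $b\mapsto\tau_{zb}\psi'$ on $\A^{\otimes a}$, with
$z=z_{j_1}\otimes\cdots\otimes z_{j_a}$. This map has measured rank at most $|O|$, and Lemma~\ref{lem:many} gives
$\dim L_O\le3^a|O|^2$.

Let $N_a$ be the total size of the orbits with $a(O)=a$. We use $\lfloor\log_2x\rfloor\le\min(x/2,\,1+x/4)$ for
$x\in\N$. Apart from the age $a$ itself, these orbits together split at no more than $N_a/4$ ages. The remaining
orbits split at no more than $(N-N_a)/2$ ages. Hence
\[ m\le N/2+1-N_a/4\qquad(0\le a\le m). \]
As $x^23^{-x/4}\le(8/(e\ln3))^2<8$ for $x\ge0$, we conclude that for all $n\ge m$
\[
\dim V_n\le\sum_{a=0}^m3^aN_a^2\le3^{N/2+1}\sum_{a=0}^m3^{a-m}\,N_a^2\,3^{-N_a/4}\le36\cdot3^{N/2}.\qedhere
\]
\end{proof}

\section{Classical Restrictions}

Finally, we compare process dimensions directly. Let $(g_t)_{t\in\Z}$ be an $L$-periodic sequence in $G$.
Restrict $\vphi$ to $\bigotimes_t\B(g_t)$ and group the sites into blocks of length $L$. The result is a classical
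stationary process with alphabet $\D^L$.

\begin{definition}
The \emph{classical dimension} $\kappa(\vphi)$ is the supremum of the process dimensions of these restrictions,
over all periods and all periodic sequences.
\end{definition}

Let $\kappa_{n,m}$ be the maximal rank, over $u\in G^n$ and $v\in G^m$, of the matrix with entries
$(\tau^u_w\vphi)(e_{w'}(v))$, where $w\in\D^n$ and $w'\in\D^m$. Every finite configuration of frames around the
cut between past and future extends periodically. Hence $\kappa(\vphi)=\sup_{n,m}\kappa_{n,m}\le r(\vphi)$.

\begin{theorem}\label{thm:class}
Let $\vphi$ be translation invariant with $\kappa=\kappa(\vphi)<\infty$. Then
$\dim(\vphi)\le\kappa^4\,27^{\kappa-1}$. If $\A$ has no summand $M_2$, then
$\dim(\vphi)\le\kappa^{\gamma(\A)^2}\le\kappa^9$.
\end{theorem}
\begin{proof}
The process dimension is the supremum of the ranks of the form $(x,y)\mapsto\vphi(x\otimes y)$, where $x$ and $y$
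range over finite parts of the past and the future. The polynomial bound follows by applying
Lemma~\ref{lem:many} first to the future and then to the past.

For the general bound, put $\kappa_{n,\infty}=\sup_m\kappa_{n,m}$ and $l=\kappa-1$. Suppose that
$\kappa_{n+1,\infty}=\kappa_{n,\infty}$. Then $U_{n+1}(u)$ and $U_n(u)$ have the same restriction to $\B(v)$ for
almost all $u,v\in G^\N$. Use this for the past $\theta u$ and the future $(u_1,v)$, and apply the $\tau_a$ with
$a\in\B(u_1)$. This gives $\kappa_{n+2,\infty}=\kappa_{n+1,\infty}$. As $\kappa_{0,\infty}=1$, we obtain
$\kappa_{l,\infty}=\kappa$. Reflecting the chain, we also obtain $\kappa_{\infty,l}=\kappa$. For almost all
$u,v$, the words of length $l$ thus span both the measured past and the measured future, modulo the kernels of the
form. Consequently, $\kappa_{l,l}=\kappa$.

For almost all $g,h\in G^l$, placed on the $l$ sites before and after the cut, we can now choose
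$x_i\in\B(g)$ and $y_i\in\B(h)$, $1\le i\le\kappa$, with $\vphi(x_i\otimes y_j)=\delta_{ij}$. No extension of the
frames to further sites raises the rank above $\kappa$. Hence
\[ \vphi(x\otimes y)=\sum_{i=1}^\kappa\vphi(x\otimes y_i)\,\vphi(x_i\otimes y) \]
whenever $x$ and $y$ belong to the measured algebras of such an extension. By bilinearity, the identity holds for
all $x\in\A^{\otimes k}\otimes\B(g)$ and $y\in\B(h)\otimes\A^{\otimes k}$, for every $k$. So the form has rank
$\kappa$ on these spaces. Apply Lemma~\ref{lem:many} on each side, with $n=l$ and $W=\A^{\otimes k}$. The rank on
$\A^{\otimes(k+l)}\times\A^{\otimes(k+l)}$ is then at most $3^l(3^l\kappa^2)^2=27^l\kappa^4$, independently of $k$.
\end{proof}

\begin{corollary}
For a finite-dimensional C*-algebra $\A$, the following are equivalent.
\begin{enumerate}
\item $\A$ has no direct summand $M_2$.
\item $\log\dim(\vphi)\le2\log N(\vphi)$ for all translation invariant $\vphi$.
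\item On ergodic states, $\dim$ is bounded by a polynomial in one of $\kappa$, $r$, $N$.
\item On translation invariant states, $\dim$ is bounded by a polynomial in each of $\kappa$, $r$, $N$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:span}, \ref{thm:count} and~\ref{thm:class}, statement 1 implies 2 and 4, and each of these
implies 3. If $M_2$ is a summand, Example~\ref{ex:pairs} provides ergodic states with $\kappa\le r\le N<4n$ and
$\dim(\vphi)\ge3^n$, so 3 fails.
\end{proof}

\begin{remark}
We have not determined the optimal bounds in terms of $\kappa$. For non-commutative $\A$ without a summand $M_2$,
the best exponent lies between $\gamma(\A)$ and $\gamma(\A)^2$. Nor have we determined the base of the exponential
growth for a \emph{fixed} algebra with a summand $M_2$. It lies in $[3^{1/2},3]$ for $r$, and in
$[3^{1/4},3^{1/2}]$ for $N$.
\end{remark}

\end{document}
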